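# Global Convergence of Excitatory Networks with One Divisive Normalization Pool When Inhibition Is at Least Twice as Fast

Claude

*Autonomous unpublished manuscript*

## Abstract

Divisive normalization is widely credited with keeping strongly recurrent circuits stable, but existing analyses are largely local or require special connectivity. We study the recurrent divisive normalization circuit of Su et al. with its self-excitation replaced by a general network. The input is constant, the excitatory units share a time constant $\tau_R$, and all of them feed one inhibitory pool with time constant $\tau_G$. We prove that if $\tau_G\le\tau_R/2$, every trajectory converges to an equilibrium, whatever the size, strength or asymmetry of the network. This holds for (1) *linear* networks with nonnegative weights between distinct units and self-couplings of either sign; and (2) *nonlinear* excitatory networks with strictly sublinear drive, such as concave units with positive input. In the linear class we compute the limit, which gives an exact criterion for a stored pattern to survive a competing input. The constant $1/2$ is optimal for the linear class: for every larger ratio there is a network, with self-inhibition, in which almost no trajectory converges.

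## 1 Introduction

Recurrent excitation lets a circuit amplify weak signals and hold them after they disappear. It also puts the circuit at risk of runaway activity, and inhibition that arrives late can turn runaway activity into oscillation. Divisive normalization [2, 3] is a leading candidate for the mechanism that keeps this excitation under control.

Dynamic normalization circuits were developed as models of value coding [4], and adding self-excitation gives them persistent activity [5]. Su et al. [1] showed that a single pool with self-exciting units both normalizes an input and stores it on a continuous attractor. Their stability analysis is by linearization, and their units do not excite one another. Later work trains versions with full excitatory matrices and many pools [6].

For the related ORGaNICs circuit, Rawat, Heeger and Martiniani [7] proved local stability for identity recurrence and for the two-dimensional model. Morone et al. [8] found that normalization stabilizes random networks well beyond the linear stability limit. McClain et al. [9] established linear stability for a symmetric network with a single gain unit.

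General global theorems do not reach this setting. The Cohen–Grossberg theorem [10] needs symmetric and instantaneous competition, and its authors note that dropping either assumption permits oscillation. The recent theorem of Retnaraj et al. [11] allows asymmetric weights, but its diagonal stability hypothesis excludes excitation that is unstable without inhibition. This leaves a basic question: can one dynamic pool make an arbitrary excitatory network settle from every initial state, and how fast must the pool be?

We answer this question for the architecture of [1] under constant input. A pool twice as fast as the excitatory units suffices for every linear coupling that keeps rates nonnegative (Theorem 1), and for every excitatory, strictly sublinear coupling (Theorem 2). No slower pool suffices for the whole linear class (Theorem 3).

Several ingredients are standard. We combine storage functions as in dissipativity theory [12], and we factor out a common gain as in the quasispecies equation [16]. Our network estimates are instances of the relative entropy, diagonal storage and logarithmic Lyapunov inequalities for positive systems [13–15]. The new ingredients are two exact identities for the nonlinear pool, Eqs. (8) and (14). Their remainders have the required sign at all amplitudes up to the threshold $1/2$.

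## 2 A recurrent divisive normalization model with general connectivity

The rates $R\in[0,\infty)^N$ and the pool activity $G\ge0$ obey

$$
\tau_R\frac{dR_i}{dt}=-R_i+\frac{f_i(R)}{\eta+G},\qquad
\tau_G\frac{dG}{dt}=-G+\sum_{j=1}^N w_jR_j, \tag{1}
$$

where $\eta,\tau_R,\tau_G>0$ and all $w_j>0$. Put $\gamma=\tau_G/\tau_R$. Inequalities between vectors or matrices are entrywise, and a scalar added to a matrix means that multiple of the identity. Define

$$A(R)=Df(R),\qquad b(R)=f(R)-A(R)R .$$

We consider two classes of drive.

**Linear circuits.** Here $f(R)=WR+I$, with $I\ge0$ and $W_{ij}\ge0$ for $i\ne j$. The diagonal of $W$ is unrestricted. Such matrices are called *Metzler*, and they are exactly the linear couplings that keep rates nonnegative for every $I\ge 0$. The model of [1] is the case $W=\beta\,\mathrm{Id}$.

**Sublinear circuits.** Here $f$ is $C^1$, with $A(R)\ge0$ and $b(R)>0$ for all $R\ge0$. An example is

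$$f_i(R)=\sigma_i\Big(\sum_jW_{ij}R_j+I_i\Big),\qquad W\ge0,\quad I>0,$$

where each $\sigma_i$ is $C^1$, concave, nondecreasing and positive on $(0,\infty)$. Concavity gives $b_i\ge\sigma_i(I_i)>0$. The units may have different transfer functions, such as $\tanh$, the square root or the identity.

Write $u=\eta+G$ and $y=\eta+w\cdot R$, and introduce the clock $ds=dt/(\tau_Ru)$. Trajectories are bounded (Lemma 2), so $s\to\infty$. With primes denoting $d/ds$,

$$R'=f(R)-uR,\qquad \gamma u'=u(y-u). \tag{2}$$

Dividing $f,\eta,w,u,y$ by a constant $\lambda>0$ and multiplying $s$ by $\lambda$ preserves (2) and both classes. We can therefore scale any chosen reference value of $u$ to $1$. After this scaling, put

$$x=u-1,\qquad q=\log u,\qquad e=f(R)-R,\qquad v=y'+xy .$$

Since $R'=e-xR$, differentiation gives

$$\gamma q'=y-u,\qquad e'+xe=(A-1)e+xb,\qquad v=w\cdot e+\eta x. \tag{3}$$

## 3 Model analysis

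### 3.1 Steady-state solutions

Consider a linear circuit, and draw an edge $j\to i$ when $i\neq j$ and $W_{ij}>0$. Let $D$ be the set of *driven* units: those with $I_i>0$ and those reachable from them. Let $U$ be the set of remaining units, so that $W_{UD}=0$ and $I_U=0$. Write $\alpha(\cdot)$ for the largest real part of an eigenvalue.

The input determines a number $\lambda_I$, the unique root $\lambda>\alpha(W_{DD})$ of

$$\lambda=\eta+w_D\cdot(\lambda-W_{DD})^{-1}I_D . \tag{4}$$

If $I=0$, we set $\lambda_I=\eta$ and omit all terms indexed by $D$.

If $R_U(0)\ne0$, the initial state determines a pattern $\rho\ge0$ and an eigenvalue $\mu$:

$$\rho=\lim_{s\to\infty}\frac{\exp(sW_{UU})R_U(0)}{w_U\cdot \exp(sW_{UU})R_U(0)},\qquad W_{UU}\rho=\mu\rho . \tag{5}$$

Lemma 3 shows that these quantities are well defined.

### 3.2 Stability of linear circuits, with and without inputs

**Theorem 1.** *Let $\tau_G\le\tau_R/2$. Every trajectory of every linear circuit converges to an equilibrium.*

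1. *(Representation.) If $R_U(0)=0$ or $\mu\le\lambda_I$, then*
$$\eta+G\to\lambda_I,\qquad R_U\to0,\qquad R_D\to(\lambda_I-W_{DD})^{-1}I_D .$$

2. *(Memory.) If $R_U(0)\ne0$ and $\mu>\lambda_I$, then*
$$\eta+G\to\mu,\qquad R_U\to m^*\rho,\qquad R_D\to(\mu-W_{DD})^{-1}(I_D+m^*W_{DU}\rho),$$
*where*
$$m^*=\frac{\mu-\eta-w_D\cdot(\mu-W_{DD})^{-1}I_D}{1+w_D\cdot(\mu-W_{DD})^{-1}W_{DU}\rho}>0 .$$

*If all units are driven, the equilibrium is unique, globally attracting and locally exponentially stable.*

The matrix $W$ may be asymmetric, reducible, non-diagonalizable and arbitrarily large.

### 3.3 Stability of sublinear circuits

**Theorem 2.** *Let $\tau_G\le\tau_R/2$. Every sublinear circuit has exactly one equilibrium. It attracts every trajectory and is locally exponentially stable.*

### 3.4 Loss of stability under slower inhibition

**Theorem 3.** *For every $\gamma>1/2$ there is a linear circuit with $I>0$ whose only equilibrium is linearly unstable. Lebesgue-almost every trajectory of this circuit is bounded and does not converge. For all sufficiently large $\gamma$, such a circuit exists with $W\ge0$.*

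Thus $1/2$ is the exact threshold for linear circuits. Sublinear circuits also need some bound on $\gamma$, but we do not claim that $1/2$ is optimal for them.

The linearization (Lemma 4) shows where the constant comes from. The pool acts as the filter $1/(1+z+\gamma z^2)$, whose gain is at most $1$ at all frequencies exactly when $\gamma\le1/2$. The network acts as an average of delays. Its gain is at most $1$, and it can approximate any pure delay.

### 3.5 A dissipation identity for the pool

The gain bound for the pool survives at all amplitudes. Define

$$k=y-1-\gamma q,\qquad \kappa=\frac{k}{1-\gamma},\qquad \Delta=(u+1)q-2x,$$

$$P=\frac{k^2+2\gamma(1-2\gamma)(x-q)+2\gamma^2(uq-x)}{1-\gamma}. \tag{6}$$

**Lemma 1.** *Let $0<\gamma\le1/2$. Then $P\ge0$, with equality only at $u=y=1$. For $u$ in a compact subset of $(0,\infty)$, $P$ lies between positive multiples of $x^2+\kappa^2$. Along every solution,*

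$$P'+2xP\le v^2-x^2-(v-\kappa)^2. \tag{7}$$

*Proof.* The functions $x-q$ and $uq-x$ are positive for $u\ne1$ and vanish to exactly second order at $u=1$. This proves the first two claims.

Put $S=(1-\gamma)P/2$. From (3),

$$k'=v-uk-\gamma uq,\qquad \gamma q'=k+\gamma q-x .$$

Also $(x-q)'=xq'$ and $(uq-x)'=uq\,q'$. Hence

$$S'=k(v-uk-\gamma uq)+\big((1-2\gamma)x+\gamma uq\big)(k+\gamma q-x).$$

Adding $2xS$ and collecting terms gives

$$
\begin{aligned}
S'+2xS={}&kv-k^2+(1-2\gamma)kx-(1-\gamma)^2x^2\\
&-\gamma^2(x^2-uq^2)-\gamma(1-2\gamma)\,x\Delta .
\end{aligned}\tag{8}
$$

We have $x^2/u=4\sinh^2(q/2)\ge q^2$. Moreover, $\Delta=(u+1)\big(q-2\tanh(q/2)\big)$ has the sign of $x$. So the second line of (8) is nonpositive. The terms on the right of the first line sum to

$$\frac{1-\gamma}{2}\Big[v^2-x^2-(v-\kappa)^2-(1-2\gamma)(\kappa-x)^2\Big],$$

and (7) follows. ∎

In Appendix A.3 we combine $P$ with two functions of the network state to obtain an explicit global Lyapunov function.

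## 4 Application

Both applications concern linear circuits with $\tau_G\le\tau_R/2$.

### 4.1 Contrast-dependent encoding

Let $W$ be irreducible with $\alpha(W)>\eta$, so that the excitatory network alone is unstable. Present the input $cI$, where $I\ne0$ and $c>0$. By Theorem 1, the circuit converges from every state to $c(\lambda-W)^{-1}I$, where $\lambda=\lambda_{cI}$.

By (4), $\lambda$ increases from $\alpha(W)$ to $\infty$ as $c$ increases from $0$ to $\infty$. The limiting readout $R/G$ therefore tends to the normalized Perron vector of $W$ as $c\to0$, and to $I/(w\cdot I)$ as $c\to\infty$. The input-proportional code of [1] is thus the high-contrast limit of every such network. At low contrast the connectivity determines the response.

### 4.2 Memory under distraction

Without input, a nonzero initial state converges to $(\mu-\eta)\rho$ if $\mu>\eta$, and to zero otherwise. The stored states for a given $\mu$ form the polytope

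$$\{R\ge0:\ WR=\mu R,\ \ w\cdot R=\mu-\eta\},$$

and (5) identifies which of its points is selected.

Now take memory units with $W_{UU}=\beta\,\mathrm{Id}$, where $\beta>\eta$, and sensory units with $W_{DD}=\beta_0\,\mathrm{Id}$. Let $W_{DU}=0$, and let the sensory units receive a sustained distractor of strength $T=w_D\cdot I_D>0$. Equation (4) becomes $(\lambda_I-\eta)(\lambda_I-\beta_0)=T$. The stored activity therefore persists if and only if

$$\beta_0<\beta\quad\text{and}\quad T<(\beta-\eta)(\beta-\beta_0).$$

In that case its proportions are unchanged, and its amplitude tends to $m^*=\beta-\eta-T/(\beta-\beta_0)$. With uniform self-excitation, as in [1], every sustained distractor eventually silences the memory. Weaker recurrence in the sensory units creates a positive tolerance.

## 5 Discussion and conclusion

For both classes studied here, a single inequality between time constants guarantees convergence. The inequality does not involve the weights. A circuit that satisfies it remains convergent after any change of connectivity within its class, which is useful when the weights are learned.

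The theorems assume one pool, a common excitatory time constant and constant input. They do not cover lateral inhibition, supralinear units or the multi-pool networks of [6]. They also do not settle the conjecture in [7], which concerns different equations.

Su et al. work with $\tau_G=\tau_R$. At that ratio, Theorem 3 rules out a convergence theorem for all linear circuits. For sublinear circuits, Lemma 4 shows that the equilibrium remains locally stable whenever $\tau_G\le\tau_R$. We have not determined whether it is globally attracting for $1/2<\gamma\le1$.

## References

1. J. Su, W. Wang, Z. Gu, D. Wang, T. Qian. A unified cortical circuit model with divisive normalization and self-excitation for robust representation and memory maintenance. arXiv:2508.12702, 2025.
2. D. J. Heeger. Normalization of cell responses in cat striate cortex. *Visual Neuroscience* 9, 1992.
3. M. Carandini, D. J. Heeger. Normalization as a canonical neural computation. *Nature Reviews Neuroscience* 13, 2012.
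4. K. Louie, T. LoFaro, R. Webb, P. W. Glimcher. Dynamic divisive normalization predicts time-varying value coding in decision-related circuits. *Journal of Neuroscience* 34, 2014.
5. B. Shen, K. Louie, P. Glimcher. Flexible control of representational dynamics in a disinhibition-based model of decision-making. *eLife* 12:e82426, 2023.
6. Z. Gu, J. Su, W. Wang, C. Liu, T. Qian, D. Wang. Divisive normalization shapes low-rank slow manifolds for continuous working memory. arXiv:2608.01947, 2026.
7. S. Rawat, D. J. Heeger, S. Martiniani. Unconditional stability of a recurrent neural circuit implementing divisive normalization. *NeurIPS*, 2024.
8. F. Morone, S. Rawat, D. J. Heeger, S. Martiniani. Stabilization of recurrent neural networks through divisive normalization. *PNAS* 123:e2601841123, 2026.
9. K. McClain, S. Rawat, M. Morrell, S. Martiniani, D. J. Heeger, F. Morone. A minimal mechanism to generate long timescales without fine tuning. arXiv:2608.21586, 2026.
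10. M. A. Cohen, S. Grossberg. Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. *IEEE Trans. Systems, Man, and Cybernetics* 13, 1983.
11. W. Retnaraj, S. Betteti, F. Bullo, J. Cortés. Global stability certificates for asymmetric firing-rate networks. arXiv:2612.15707, 2026.
12. J. C. Willems. Dissipative dynamical systems, part I: General theory. *Arch. Rational Mech. Anal.* 45, 1972.
13. P. Michel, S. Mischler, B. Perthame. General relative entropy inequality: an illustration on growth models. *J. Math. Pures Appl.* 84, 2005.
14. T. Tanaka, C. Langbort. The bounded real lemma for internally positive systems and H-infinity structured static state feedback. *IEEE Trans. Automatic Control* 56, 2011.
15. M. Y. Li, Z. Shuai. Global-stability problem for coupled systems of differential equations on networks. *J. Differential Equations* 248, 2010.
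16. C. J. Thompson, J. L. McBride. On Eigen's theory of the self-organization of matter and the evolution of biological macromolecules. *Mathematical Biosciences* 21, 1974.
17. A. Berman, R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.
18. M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

## A Technical appendices

We use the following consequences of the Perron–Frobenius theorem for a Metzler matrix $W$ [17].

- $\alpha(W)$ is an eigenvalue with a nonnegative left eigenvector, and no other eigenvalue has the same real part.
- For $s>0$, $\exp(sW)\ge0$. Its $(i,j)$ entry is positive exactly when $i=j$ or $i$ is reachable from $j$.
- For $\operatorname{Re}z>\alpha(W)$, $(z-W)^{-1}=\int_0^\infty \exp(s(W-z))\,ds$.
- If $WR<\lambda R$ for some $R>0$, then $\alpha(W)<\lambda$.

### A.1 Boundedness and steady states

**Lemma 2.** *For any $\gamma>0$ and in either class, solutions exist for all positive time, remain nonnegative and are bounded. Moreover, $\liminf R_i>0$ for every driven unit of a linear circuit and every unit of a sublinear circuit.*

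*Proof.* The orthant is invariant because $f_i\ge0$ when $R_i=0$. In particular, $u,y\ge\eta$.

In both classes, $w\cdot f(R)\le Ky$ for some $K>0$. This is clear for linear circuits. For sublinear circuits, $b>0$ implies that $f_i(t\mathbf 1)/t$ decreases in $t$, so $f(R)\le\max(1,\|R\|_\infty)f(\mathbf 1)$. Consequently,

$$\tau_R\frac{d}{dt}\Big[y+\gamma\Big(\frac u2-K\log u\Big)\Big]\le\eta+K-\frac{y+u}{2}.$$

The bracket has compact sublevel sets in $\{u,y\ge\eta\}$ and decreases outside a compact set. Since $w>0$, the solution is bounded and therefore global.

For some $C>0$, a sublinear circuit satisfies $R_i'\ge f_i(0)-CR_i$, where $f_i(0)>0$. A linear circuit satisfies $R_i'\ge I_i+\sum_{j\ne i}W_{ij}R_j-CR_i$. The lower bounds follow, by induction along paths in the linear case. ∎

**Lemma 3.** *The quantities in (4) and (5) are well defined. If $R_U(0)\neq0$, then $m=w_U\cdot R_U$ is positive and, as $s\to\infty$,*

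$$R_U/m\to\rho,\qquad m'/m=\mu-u+o(1). \tag{9}$$

*Proof.* Suppose $D\ne\emptyset$, and let $\psi\ge0$ be a left eigenvector of $W_{DD}$ for $\alpha=\alpha(W_{DD})$. Since $\exp(W_{DD})I_D>0$, we have $\psi\cdot I_D>0$. Therefore

$$\psi\cdot(\lambda-W_{DD})^{-1}I_D=\frac{\psi\cdot I_D}{\lambda-\alpha}\to\infty\qquad\text{as }\lambda\downarrow\alpha .$$

Since $w_D>0$, the right side of (4) decreases from $\infty$ to $\eta$ on $(\alpha,\infty)$. So (4) has exactly one root there.

Let $J\subseteq U$ consist of the support of $R_U(0)$ and the units of $U$ reachable from it. Put $\mu=\alpha(W_{JJ})$. The same argument shows that $R_J(0)$ pairs positively with a left eigenvector for $\mu$, so its component in the generalized eigenspace of $\mu$ is nonzero. All other eigenvalues of $W_{JJ}$ have smaller real part.

Hence $\exp(s(W_{UU}-\mu))R_U(0)$ equals a nonzero vector polynomial plus $o(1)$. Its leading coefficient is a nonnegative eigenvector for $\mu$, which proves (5). Finally, $R_U'=(W_{UU}-u)R_U$, so $R_U(s)$ is a positive multiple of $\exp(sW_{UU})R_U(0)$. This gives (9). ∎

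### A.2 Eigenvalues at an equilibrium

**Lemma 4.** *Let $R^*>0$, $u^*=1$ be an equilibrium. Suppose that $A=A(R^*)$ is Metzler with $\alpha(A)<1$, and that $b=(1-A)R^*\ge0$. A number $z$ with $\operatorname{Re}z\ge0$ is an eigenvalue of the Jacobian of (2) if and only if $z\ne0$ and*

$$1+z+\gamma z^2=\eta+w\cdot(z+1-A)^{-1}b. \tag{10}$$

*This equivalence also holds if $\eta=0$ and $w\ge0$. There is no such eigenvalue if $\gamma\le1/2$, or if $\gamma\le1$ and $A\ge0$.*

*Proof.* An eigenvector satisfies

$$(z+1-A)\,\delta R=-R^*\delta u,\qquad (1+\gamma z)\,\delta u=w\cdot\delta R .$$

So $z$ is an eigenvalue exactly when $1+\gamma z+w\cdot(z+1-A)^{-1}R^*=0$. The left side is positive at $z=0$. For $z\ne0$, multiply by $z$ and use

$$z(z+1-A)^{-1}R^*=R^*-(z+1-A)^{-1}b,\qquad w\cdot R^*=1-\eta .$$

This gives (10).

The right side of (10) is the Laplace transform of a nonnegative measure of mass $1$, so its modulus is at most $1$. Write $z=a+i\omega$ with $a\ge0$. Then

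$$|1+z+\gamma z^2|^2=(1+a+\gamma a^2)^2+(1-2\gamma+2\gamma a+2\gamma^2a^2)\omega^2+\gamma^2\omega^4 .$$

For $\gamma\le1/2$, this exceeds $1$ unless $z=0$.

Now let $A\ge0$ and $\gamma\le1$, and put $c=1-\eta\in(0,1]$. The Neumann series gives $|w\cdot(z+1-A)^{-1}b|\le c/|1+z|$. So (10) requires $|(1+z)(c+z+\gamma z^2)|\le c$. This polynomial has no zeros in the closed right half-plane, and its squared modulus at $z=i\omega$ is

$$c^2+(1+c^2-2\gamma c)\omega^2+(1+\gamma^2-2\gamma c)\omega^4+\gamma^2\omega^6 .$$

All coefficients are nonnegative. By the minimum modulus principle, the modulus exceeds $c$ at every $z\ne0$ with $\operatorname{Re}z\ge0$. ∎

### A.3 Proof of Theorem 1

Scale $\lambda_I$ to $1$ in case 1, and scale $\mu$ to $1$ in case 2. Define

$$R^\circ=(1-W_{DD})^{-1}I_D>0,\qquad \varphi=(1-W_{DD}^\top)^{-1}w_D>0,$$

$$\theta=\eta+w_D\cdot R^\circ=\eta+\varphi\cdot I_D .$$

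By (4), $\theta=1$ in case 1 and $\theta<1$ in case 2. All sums below run over $D$. Put

$$\varepsilon_i=\frac{e_i}{R_i^\circ},\qquad Q=\sum_i\varphi_iR_i^\circ\varepsilon_i^2,\qquad M=\eta x^2+\sum_iw_iR_i^\circ\varepsilon_i^2,\qquad E=P+Q .$$

**The network estimate.** Let $\chi=2\sum_i\varphi_i\varepsilon_i(W_{DU}e_U)_i$. By (3),

$$Q'+2xQ=2\sum_{i,j}\varphi_iW_{ij}R_j^\circ\varepsilon_i\varepsilon_j-2Q+2x\sum_i\varphi_iI_i\varepsilon_i+\chi .$$

Apply $2\varepsilon_i\varepsilon_j\le\varepsilon_i^2+\varepsilon_j^2$ and $2x\varepsilon_i\le x^2+\varepsilon_i^2$. The first is an equality for $i=j$, so the sign of $W_{ii}$ does not matter. Then substitute $W_{DD}R^\circ+I_D=R^\circ$ and $W_{DD}^\top\varphi=\varphi-w_D$. This gives the first inequality in

$$Q'+2xQ\le\theta x^2-M+\chi,\qquad (v-w_U\cdot e_U)^2\le\theta M . \tag{11}$$

The second is the Cauchy–Schwarz inequality applied to the formula for $v$ in (3).

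**Case 1.** Put $r_i=R_i/R_i^\circ$ and $\nu=1+\varphi\cdot R^\circ$, and define

$$B=\frac1\nu\Big(\gamma q+\sum_i\varphi_iR_i^\circ\log r_i\Big),\qquad H=\sum_iw_iR_i^\circ(r_i-1-\log r_i)\ge0 .$$

By Lemma 2, $B$ is defined and bounded for large $s$. Differentiation gives

$$\nu(B'+x)=y-1+\sum_i\varphi_iR_i^\circ\Big(\frac{f_i}{R_i}-1\Big).$$

Drop the nonnegative drive $W_{DU}R_U$ and use $t-1\ge\log t$. The last sum is then at least

$$
\begin{aligned}
&\sum_{i,j}\varphi_iW_{ij}R_j^\circ\Big(\frac{r_j}{r_i}-1\Big)+\sum_i\varphi_iI_i\Big(\frac1{r_i}-1\Big)\\
&\qquad\ge\sum_{i,j}\varphi_iW_{ij}R_j^\circ\log\frac{r_j}{r_i}-\sum_i\varphi_iI_i\log r_i
=-\sum_iw_iR_i^\circ\log r_i .
\end{aligned}
$$

The terms with $i=j$ vanish in both double sums. Since $\theta=1$, we also have $y-1=m+\sum_iw_iR_i^\circ(r_i-1)$, where $m=w_U\cdot R_U$. Hence

$$\nu(B'+x)\ge m+H. \tag{12}$$

We first show that $m\to0$. If $R_U(0)=0$, then $m\equiv0$. Otherwise, (9), (12) and $\mu\le1$ give

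$$(\log m-B)'\le-m/\nu+o(1).$$

Since $B$ is bounded, $\tilde m=m\exp(-B)$ satisfies $\tilde m'\le\tilde m(-c\tilde m+o(1))$ for some $c>0$. Thus $\tilde m\to0$, and so $m\to0$. If $D$ is empty, it follows that $y\to1$ and $u\to1$, and we are done.

Suppose $D\ne\emptyset$. The $\omega$-limit set $\Omega$ is compact and invariant, and it lies in $\{R_U=0,\ R_D>0\}$. On this set $e_U=0$, so (7) and (11) give $E'+2xE\le0$. Together with (12), this shows that

$$\mathcal L=(P+Q)\exp(-2B)\qquad\text{satisfies}\qquad \mathcal L'\le-\frac2\nu H\mathcal L. \tag{13}$$

Take a complete solution in $\Omega$ that attains $\max_\Omega\mathcal L$ at $s=0$. By (13), $\mathcal L$ is constant for $s\le0$. If this constant were positive, then $H=0$ for $s\le0$. This forces $R_D=R^\circ$, $e=0$ and $y=1$. Then $0=R_D'=-xR^\circ$ gives $u=1$, so $\mathcal L=0$, a contradiction.

Thus $P=Q=0$ on $\Omega$. This means $u=1$ and $e_D=0$, that is, $R_D=R^\circ$.

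**Case 2.** Since $\mu=1$, (9) gives $e_U=(W_{UU}-1)R_U=o(m)$. Along the trajectory, $E$ is comparable to $\kappa^2+M$, by Lemma 1 and because $\eta>0$ and $w>0$. Adding (7) and (11) yields

$$E'+2xE\le-(1-\theta)M-(v-\kappa)^2+o(m)\big(\sqrt E+m\big).$$

Also,

$$\kappa^2\le2(v-\kappa)^2+2v^2\le2(v-\kappa)^2+4M+o(m^2).$$

Since $\theta<1$, it follows that $E'+2xE\le-cE+o(m^2)$ for some $c>0$. By (9), $m'/m=-x+o(1)$, and therefore

$$\Big(\frac E{m^2}\Big)'\le-\big(c-o(1)\big)\frac E{m^2}+o(1).$$

So $E/m^2\to0$. As $m$ is bounded, $E\to0$, which gives $u\to1$, $y\to1$ and $e_D\to0$. Hence

$$R_D=(1-W_{DD})^{-1}(I_D+mW_{DU}\rho)+o(1).$$

Substituting this into $y=\eta+w_D\cdot R_D+m\to1$ gives $m\to m^*$.

Finally, if $U$ is empty, all trajectories have the same limit. Lemma 4 shows that this equilibrium is locally exponentially stable. ∎

### A.4 Proof of Theorem 2

Let $\Omega$ be the $\omega$-limit set of a trajectory. It is compact and invariant, and $R>0$ on it by Lemma 2. Scale $\min_\Omega u$ to $1$. Then $\eta\le1$, and $x,q,\Delta\ge0$ on $\Omega$. We show that a solution in $\Omega$ can attain this minimum only if it is an equilibrium.

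**Step 1: $e\ge0$ on $\Omega$.** The ratios $g_i=f_i/R_i$ satisfy

$$g_i'=\sum_j\frac{A_{ij}R_j}{R_i}(g_j-g_i)+\frac{b_i}{R_i}(u-g_i).$$

Minimize $g_i$ over all indices $i$ and all points of $\Omega$. At a minimizer, $g_i'=0$ and the sum is nonnegative. Since $b_i>0$, we get $g_i\ge u\ge1$ there. Thus $e\ge0$ throughout $\Omega$.

Put $p=w\cdot e\ge0$. By (3) and $A\ge0$,

$$p'+up=w\cdot(Ae+xb)\ge(w\cdot b)\,x .$$

**Step 2: a second identity for the pool.** For a function $F$ of $s$, write $\mathcal TF=F'+2uF$. Put

$$h=q'+2x-q,\qquad \Psi=\tfrac12x^2-(uq-x).$$

From $y=u+\gamma q'$ we get $v=u(q'+x)+\gamma(q''+xq')$. Also,

$$h'+uh=q''+xq'+2u(q'+x)-uq .$$

Therefore

$$p=v-\eta x=\gamma(h'+uh)+\gamma uq+(1-2\gamma)u(q'+x)-\eta x .$$

Multiply this equation by $h$. Using $\Psi'=(x-q)uq'$, the four products are

$$
\begin{aligned}
h(h'+uh)&=\mathcal T(h^2/2),\\
h\,uq&=\mathcal T(uq-x)+2u\big(x-q-q^2/2\big),\\
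h\,u(q'+x)&=\mathcal T\Psi+u(q'+x)^2+u\Delta,\\
h\,x&=\mathcal T(x-q)+\Delta .
\end{aligned}
$$

With $V=\gamma h^2/2+\gamma(uq-x)+(1-2\gamma)\Psi-\eta(x-q)$, we obtain

$$ph-\mathcal TV=2\gamma u\big(x-q-q^2/2\big)+(1-2\gamma)u\big((q'+x)^2+\Delta\big)-\eta\Delta. \tag{14}$$

For $q\ge0$,

$$u\Big(x-q-\frac{q^2}2\Big)\ge\frac{uq^3}{6}=\sum_{n\ge3}\binom n3\frac{q^n}{n!}\ge\sum_{n\ge3}(n-2)\frac{q^n}{n!}=\Delta .$$

Since $\gamma\le1/2$ and $u\ge1$, the right side of (14) is at least $(1-\eta)\Delta\ge0$. Thus $ph\ge\mathcal TV$ on $\Omega$.

**Step 3: $\Omega$ contains an equilibrium.** Since $q'+uq=h+\Delta$ and $p\ge0$, Steps 1 and 2 give

$$\mathcal T(pq)=(p'+up)q+p(h+\Delta)\ge(w\cdot b)\,xq+\mathcal TV .$$

Take a complete solution in $\Omega$ with $u(0)=1$. This is a minimum of $u$, so $q'(0)=0$. Hence $pq-V=0$ at $s=0$.

Let $Z(s)=\exp\int_0^su$, so that $(Z^2F)'=Z^2\,\mathcal TF$. As $s\to-\infty$, $Z\to0$ while $pq-V$ stays bounded. Integration gives

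$$0=\Big[Z^2(pq-V)\Big]_{-\infty}^{0}\ge\int_{-\infty}^0Z^2\,(w\cdot b)\,xq\,ds .$$

The integrand is nonnegative, and it is positive wherever $u>1$. So $u\equiv1$ for $s\le0$. Then $y\equiv1$, $v=0$ and $p=0$ there. Since $e\ge0$ and $w>0$, we get $e=0$. The solution is therefore an equilibrium $(R^*,1)$.

**Step 4: convergence and uniqueness.** At this equilibrium, $AR^*=R^*-b<R^*$, so $\alpha(A)<1$. By Lemma 4 the equilibrium is locally exponentially stable. It belongs to $\Omega$, so the original trajectory converges to it.

Every trajectory thus converges to an asymptotically stable equilibrium. The basins are disjoint and relatively open, and they cover the connected state space. Hence there is only one equilibrium. ∎

### A.5 Proof of Theorem 3

**A delay equation.** Let $\Phi$ be a polynomial with $0<|\Phi(i\omega)|<1$ for some $\omega>0$. We claim that, for some $L>0$, the equation

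$$\Phi(z)=\exp(-Lz) \tag{15}$$

has a root with $\operatorname{Re}z>0$.

Take $L=2\pi l/\omega$ with $l\in\mathbb N$, and write $z=i\omega+\xi/L$. As $l\to\infty$, the difference of the two sides converges locally uniformly in $\xi$ to $\Phi(i\omega)-\exp(-\xi)$. This limit has a zero with $\operatorname{Re}\xi=-\log|\Phi(i\omega)|>0$. Hurwitz's theorem proves the claim.

**A chain.** For $a>0$, consider $N$ units with

$$W_{ii}=1-a,\qquad W_{i+1,i}=a,\qquad I=(a,0,\dots,0),$$

and all other weights zero. Temporarily take $\eta=0$ and $w=(0,\dots,0,1)$. Then $R^*=\mathbf 1$, $u^*=1$ is an equilibrium, and (10) reads

$$1+z+\gamma z^2=(1+z/a)^{-N}. \tag{16}$$

Let $\gamma>1/2$. The polynomial $\Phi(z)=1+z+\gamma z^2$ satisfies

$$0<|\Phi(i\omega)|^2=1-(2\gamma-1)\omega^2+\gamma^2\omega^4<1$$

for small $\omega>0$. Choose $L$ as in (15) and put $a=N/L$. As $N\to\infty$, the right side of (16) converges locally uniformly to $\exp(-Lz)$. By Hurwitz's theorem, (16) has a root with positive real part for large $N$.

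For the last assertion of the theorem, take $a=1$, so that $W\ge0$. Choose $L$ as in (15) for $\Phi(\xi)=1+\xi^2$, and put $N=\lfloor L\sqrt\gamma\rfloor$ and $z=\xi/\sqrt\gamma$. As $\gamma\to\infty$, the two sides of (16) converge locally uniformly to $1+\xi^2$ and $\exp(-L\xi)$. So (16) again has a root with positive real part for all large $\gamma$.

**Positive parameters and nonconvergence.** In both constructions, Lemma 4 shows that the Jacobian is invertible and has an eigenvalue with positive real part. By the implicit function theorem, the unstable equilibrium persists when $\eta$, $w$ and $I$ are perturbed to nearby strictly positive values.

When $I>0$, every equilibrium has $R>0$ and $(u-W)R=I$. Hence $u>\alpha(W)$ and $u$ solves (4), so the equilibrium is unique.

By the center-stable manifold theorem [18], any trajectory converging to this equilibrium eventually lies in a fixed $C^1$ submanifold of positive codimension. The initial states of such trajectories lie in countably many preimages of that submanifold under the flow, so they form a null set. Every other trajectory fails to converge, and it is bounded by Lemma 2. ∎
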